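# The Optimal Distortion of Random Tree and Trellis Codes under Limited Computational Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading-order cost of a computational limit in lossy compression with random tree codes. The source is memoryless and satisfies a regularity assumption that covers finite alphabets and the quadratic Gaussian problem. The code letters are drawn independently from the optimal reproduction distribution, and the encoder learns them only by checking nodes. Let $n$ be the blocklength, $L$ the number of checks, and $B=\ln(L/n)$. If $B\to\infty$ and $B=o(n^{1/3})$, the least mean distortion over all branching structures and all search algorithms exceeds Shannon's limit by $(\Lambda+o(1))/(\lambda B^2)$. Here $-\lambda$ is the slope of the rate-distortion function, and $\Lambda$ is a Brownian confinement exponent determined by two variances. A regular tree searched by the M-algorithm attains this optimum. The same law holds for time-varying random trellis codes with $e^B$ states. For every budget with $L/n\to\infty$, the normal approximation for random tree codes gains the term $\Lambda n/B^2$. These codes therefore attain the source dispersion exactly when $\ln L\gg n^{1/4}$.

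## I. Introduction

Random coding bounds describe what a code can do when it may be searched exhaustively. Bacınoğlu [1] proposed making the search budget part of the bound: one fixes a hard limit on the number of node checks, and then optimizes the branching structure of a random tree code together with the rule that guides the search. For channel coding, [1] gives an achievability bound and optimizes it heuristically.

In this paper we solve the lossy source coding counterpart of this problem to leading order. Here the search is done by the encoder, and its cost is an old question. Tree codes reach the rate-distortion function [2], [3]. For symmetric sources, Gallager [4] showed that $\exp(a/\sqrt\varepsilon)$ computations per letter, for some constant $a$, suffice to come within $\varepsilon$ of the optimal distortion. His symmetry condition excludes the Gaussian source and the biased binary source.

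We use independent code letters from the optimal reproduction distribution, and allow the encoder $L=ne^B$ node checks in any order. Under the source assumption of Section II, we prove the following.

1. At rate $R(D)$, if $B\to\infty$ and $B=o(n^{1/3})$, the least mean distortion over all branching structures and searches is
$$D+\frac{\Lambda+o(1)}{\lambda B^2}.\tag{1}$$
It is attained on a regular tree by the M-algorithm [5], also known as beam search.

2. In the same regime, (1) is the mean distortion of a regular time-varying random trellis code with $e^B$ states under Viterbi encoding. No branching structure improves it.

3. Whenever $L/n\to\infty$, the least message length, in nats, at which the distortion exceeds $D$ with probability at most a fixed $\epsilon$ is
$$nR(D)+\sqrt{nV}\,\Phi^{-1}(1-\epsilon)+\frac{\Lambda n}{B^2}+o\Big(\sqrt n+\frac n{B^2}\Big).\tag{2}$$

Here $\Phi$ is the standard normal distribution function and $V$ is the source dispersion. The first two terms of (2) are the normal approximation without a computational limit [6], [7].

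The third term has a simple origin. Follow the chosen codeword, and subtract its accumulated information density from the rate spent so far. A drop of more than $B$ in this process is too rare for the search to find, while a lasting rise wastes rate. The process must therefore stay in a strip of width $B$, which costs $\Lambda/B^2$ nats per letter. For an asymmetric source, part of the motion is dictated by the source sequence, and the encoder has to compensate for it.

The closest earlier results concern branching random walks.

* For homogeneous walks, which correspond to symmetric sources on regular trees, Brunet and Derrida [8] predicted the $1/\ln^2M$ effect of keeping $M$ particles. Bérard and Gouéré [9] proved it, with its constant, using estimates of Gantert, Hu and Shi [10].
* Following Aldous [11], Pemantle [12] proved a search lower bound of the form $n\exp(c/\sqrt\varepsilon)$ for Bernoulli weights on the binary tree.
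* The exponent for confining a Brownian motion between random boundaries was introduced by Lv [13]. Lv and Hong [14] applied it to barrier problems in a random environment.

We borrow the strip method from these works, and the monotone coupling from [9]. To our knowledge, the law for general sources, the sharp converse over all structures and searches, the trellis law, and (2) are new.

For trellis codes, Viterbi and Omura [15] bounded the excess distortion at rates strictly above $R(D)$, with an exponent that vanishes at $R(D)$. Pseudorandom trellis codes are now used to quantize neural networks [16], which gives the exact gap renewed interest.

Our converse concerns codes with independent letters. It does not apply to structured codes such as polar codes [17].

Section II describes the model. Section III contains the results and their proofs, Section IV evaluates the constants, and Section V concludes.

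## II. Descriptions

### A. Source

Logarithms are natural. The source letters $X_1,\dots,X_n$ are i.i.d., and $d(x,y)\in[0,\infty)$ is the distortion measure. Fix $D$ with $R=R(D)>0$.

**Assumption.** There are $\lambda>0$ and a distribution $Q$ with the following properties. Put
$$Z(x)=\int e^{-\lambda d(x,y)}Q(dy),\qquad \imath(x,y)=-\lambda d(x,y)-\ln Z(x).$$
The test channel $e^{\imath(x,y)}Q(dy)$ has output law $Q$, and its output $Y^*$ satisfies $\mathbb E\,d(X,Y^*)=D$ and $\mathbb E\,\imath(X,Y^*)=R$. All moments of $\imath(X,Y^*)$ are finite. Finally, $\mathbb E\,d(X,\bar Y)^2<\infty$ for $\bar Y\sim Q$ independent of $X$.

The assumption holds, with $\lambda=-R'(D)$, for finite alphabets when $D_{\min}<D<D_{\max}$. It also holds for a Gaussian source with squared error. Jensen's inequality gives $0\le-\ln Z(x)\le\lambda\,\mathbb E\,d(x,\bar Y)$, so $\ln Z(X)$ and $\imath(X,\bar Y)$ are square integrable. Define
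$$\sigma^2=\mathbb E\operatorname{Var}(\imath(X,Y^*)\mid X),\qquad \tau^2=\operatorname{Var}\mathbb E[\imath(X,Y^*)\mid X],$$
$$U=\sigma^2+\tau^2,\qquad V=\operatorname{Var}\ln Z(X).$$
We have $\sigma>0$. Otherwise $\imath(x,\cdot)$ would be constant, hence zero, and $R$ would vanish.

We write $P^{\mathbf x}$ for the law of independent test channel outputs given the source sequence $\mathbf x$.

### B. Codes

As in [1], a *tree structure* is a nondecreasing integer function $s$ with $s(0)=0$ and $s(n)=k$. The nodes at time $t$ are the prefixes $\mathbf m_{1:s(t)}$ of the messages $\mathbf m\in\{0,1\}^k$. The *regular* structure is $s(t)=\lceil kt/n\rceil$. We abbreviate
$$\bar s(u,t)=(s(t)-s(u))\ln2.$$

In a *random tree code*, every node at a time $t\ge1$ carries an independent label with law $Q$. The codeword of $\mathbf m$ is the sequence of labels along its path.

In a *random trellis code* with memory $\nu$, two nodes at time $t$ share a label exactly when their message bits with indices in $(s(t-1)-\nu,\,s(t)]$ agree. Distinct labels are independent with law $Q$. This code has $2^\nu$ states, and for it we put $B=\nu\ln2$.

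### C. Encoding

**Definition 1.** A *search* is a possibly randomized algorithm that knows $s$ and the whole source sequence, but not the labels. It adaptively checks nodes of its choice, each check revealing one label, and then outputs a message. If it makes at most $L$ checks, we put $B=\ln(L/n)$.

The *M-algorithm* advances one time step at a time. It checks all children of its current nodes and keeps the $M$ with least accumulated distortion, or all of them if there are fewer. At time $n$ it outputs the best one. On a regular tree we take $M=\lfloor L/(n2^{\lceil k/n\rceil})\rfloor$, which respects the limit $L$.

For trellis codes the encoder is unrestricted. The Viterbi algorithm finds the codeword of least distortion.

All probabilities include the choice of the code. Let $Y_1,\dots,Y_n$ be the selected codeword, and put
$$H_t=\bar s(0,t)-\sum_{i\le t}\imath(X_i,Y_i),\qquad \Delta=H_n.$$
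We call $\Delta$ the *unused rate*. By the definition of $\imath$,
$$\lambda\sum_{t\le n}\big(d(X_t,Y_t)-D\big)=J+\Delta-k\ln2,\qquad J=\sum_{t\le n}\big(-\ln Z(X_t)-\lambda D\big).\tag{3}$$
The i.i.d. sum $J$ has mean $nR$ and variance $nV$. For given $k$, the code and the encoder affect the distortion only through $\Delta$.

## III. Main Results

We begin with the constant. Let $W,W'$ be independent standard Brownian motions, and write $\operatorname{osc}f=\max f-\min f$. For continuous $f$ on $[0,T]$, define
$$q_T(f)=\Pr\big(\operatorname{osc}_{[0,T]}(\sigma W+f)\le1\big),\qquad \phi(T)=\mathbb E\big[-\ln q_T(\tau W')\big].$$

**Theorem 1.** *The limit $\Lambda=\lim_{T\to\infty}\phi(T)/T$ exists, and*
$$\frac{\pi^2U}{2}\le\Lambda\le\frac{\pi^2U^2}{2\sigma^2}.\tag{4}$$
*The first inequality is strict if and only if $\tau>0$.*

*Proof.* A path with oscillation at most one has this property on every subinterval. By independence of increments, the nonnegative function $\phi$ is superadditive, so the limit exists.

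For the upper bound we use a pursuit argument as in [18]. Let
$$d\Xi=-\pi U\tan(\pi\Xi)\,dt+\sigma\,dW+\tau\,dW'.$$
This diffusion never leaves $(-\frac12,\frac12)$. Start it, independently of $W$ and $W'$, from its stationary density $2\cos^2\pi x$. Then $\mathbb E\tan^2(\pi\Xi_t)=1$. Put
$$\tilde W_t=W_t-\frac{\pi U}{\sigma}\int_0^t\tan(\pi\Xi_u)\,du.$$
By Girsanov's theorem, the relative entropy of $(\tilde W,W')$ on $[0,T]$ with respect to planar Wiener measure is at most $\pi^2U^2T/(2\sigma^2)$. Given $W'$, the path $\tilde W$ lies in a set of Wiener measure $q_T(\tau W')$, because $\sigma\tilde W+\tau W'=\Xi-\Xi_0$. By the chain rule, the same relative entropy is at least $\phi(T)$.

For the lower bound, fix $w\in(1,2]$ and let $h(x)=\cos(\pi x/w)$. Let $\Xi$ now be $\sigma W+\tau W'$, started at an independent uniform point of $(-w/2,w/2)$ and killed on exit. Then
$$\Psi_t=e^{\pi^2Ut/(2w^2)}\,\mathbb E\big[h(\Xi_t);\text{ alive at }t\mid W'\big]$$
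is a positive martingale in the filtration of $W'$. If a path has oscillation at most one, then with probability at least $(w-1)/4$ its starting point keeps it at distance at least $(w-1)/4$ from both ends. Hence
$$q_T(\tau W')\le C_w\,e^{-\pi^2UT/(2w^2)}\,\Psi_T.\tag{5}$$
Since $\mathbb E\ln\Psi_T\le0$, letting $T\to\infty$ and then $w\downarrow1$ proves (4). The two bounds coincide when $\tau=0$.

Suppose $\tau>0$. The unconditional probability of surviving one time unit from $x$ is at most $Ch(x)$, with $C$ independent of $w$. Let $\mathcal E=\{W'_{t+2}-W'_{t+1}>a\}$. Given $\mathcal E$, survival through $[t+1,t+2]$ has probability at most $\Pr(|\sigma W_1|\ge\tau a-2)$. So for a large constant $a$, the mean of $\Psi_{t+2}/\Psi_t$, given $\mathcal E$ and $W'$ up to time $t$, is at most $\frac12$.

Apply Jensen's inequality separately on $\mathcal E$ and on its complement. Use $\ln x\le x-1$, and $\ln x\le x-1-\frac16$ for $x\le\frac12$. This gives
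$$\mathbb E\ln(\Psi_{t+2}/\Psi_t)\le-\Pr(\mathcal E)/6,$$
uniformly in $w$. Now (5) yields $\Lambda\ge\pi^2U/2+\Pr(\mathcal E)/12$. ∎

Next we relate $\phi$ to the information density. For outputs $Y_i^*$ drawn from $P^{\mathbf X}$, write
$$S_t=\sum_{i\le t}\big(\imath(X_i,Y_i^*)-R\big)=A_t+N_t,\qquad A_t=\mathbb E[S_t\mid\mathbf X].$$
For positive integers $T,b$ and a deterministic sequence $f$, let
$$p_f(w)=P^{\mathbf X}\big(\operatorname{osc}_{0\le t\le Tb^2}(S_t+f(t))\le wb\big).$$
In the converse, $f$ will represent the tree structure. The uniformity in $f$ below is the reason that no irregular structure helps.

**Lemma 1.** *Fix $T$.*

*(a) If $w<1$, there is a constant $K$ such that, for all large $b$ and all $f$,*
$$\mathbb E\min\{-\ln p_f(w),K\}\ge\phi(T)-1.$$

*(b) If $w>1$, then for every $K$,*
$$\limsup_{b\to\infty}\mathbb E\min\{-\ln p_0(w),K\}\le\phi(T).$$

*Proof.* Interpolate all sequences linearly, and divide time by $b^2$ and space by $b$. Let $\hat f$ be the rescaled $f$. The rescaled $A$ converges in law to $\tau W'$.

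By the strong law, the averages of the conditional variances converge almost surely to $\sigma^2$, and the averages of the conditional third absolute moments stay bounded. By the invariance principle for independent summands [19], the rescaled $N$ converges in law under $P^{\mathbf X}$ to $\sigma W$, for almost every $\mathbf X$.

Fix $0<\delta<|w-1|/4$. For large $b$, we can couple $\mathbf X$ and $W'$ so that two things hold outside an event of probability $\delta$:

* the rescaled $A$ is uniformly within $\delta$ of $\tau W'$;
* the conditional law of the rescaled $N$ is within Prokhorov distance $\delta$ of the law of $\sigma W$.

Oscillation is 2-Lipschitz in the uniform norm. So outside that event, for every $f$,
$$p_f(w)\le q_T(\tau W'+\hat f)+\delta\quad\text{if }w<1,\qquad p_0(w)\ge q_T(\tau W')-\delta\quad\text{if }w>1.$$
Letting $\delta\to0$ proves (b).

For (a), we use two facts about a centered Gaussian measure [20]. It is log-concave, and translating a symmetric convex set cannot increase its measure (Anderson's inequality). The set $\{\operatorname{osc}\le1\}$ is symmetric and convex, so $q_T$ is even and log-concave. Its superlevel sets are then symmetric and convex. Anderson's inequality, applied to $\tau W'$, shows that $q_T(\tau W'+\hat f)$ is stochastically at most $q_T(\tau W')$. Therefore
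$$\mathbb E\min\{-\ln p_f(w),K\}\ge\mathbb E\min\{-\ln(q_T(\tau W')+\delta),K\}-\delta K.$$
Take $K$ large and then $\delta$ small. ∎

The computational limit enters the converse through the following lemma.

**Lemma 2.** *Fix times $u<t$. For a tree code, let $L'$ be at least one plus the expected number of checked nodes with times in $(u,t]$. For a trellis code, let $L'=e^B$. For any sets $\mathcal A_{\mathbf x}$ of label sequences and any real $v$,*
$$\Pr\big(Y_{u+1:t}\in\mathcal A_{\mathbf X},\ H_t-H_u\le v\big)\le L'e^v\sup_{\mathbf x}P^{\mathbf x}(\mathcal A_{\mathbf x}).$$

*Proof.* Condition on $\mathbf X=\mathbf x$. Call a node at time $u$ *rich* if some continuation to time $t$ satisfies both conditions. There are $e^{\bar s(u,t)}$ continuations. On any that satisfies the second condition, the likelihood ratio of $Q^{t-u}$ to $P^{\mathbf x}$ is at most $e^{v-\bar s(u,t)}$. So a node is rich with probability at most $e^vP^{\mathbf x}(\mathcal A_{\mathbf x})$.

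In a trellis, richness depends only on the state, and a union bound finishes the proof.

In a tree, assign to each node at time $u$ the labels of its descendants at times in $(u,t]$. Call the node *opened* if one of these labels is checked, or if the output passes through the node. The search reads none of these labels before opening the node. Hence, given $\mathbf X$, being opened and being rich are independent. The expected number of opened nodes is at most $L'$, and the event in the lemma requires a node that is both opened and rich. ∎

**Theorem 2 (Converse).** *Let $B\to\infty$ with $B=o(n^{1/3})$. For each $n$, take any $k$ and any tree structure. Take either a random tree code with a search that makes at most $ne^B$ checks on average, or a random trellis code with $e^B$ states and any encoder. Then*
$$\mathbb E\big[(\Lambda-B^2\Delta/n)^+\big]\to0.$$

*Proof.* Fix $0<\alpha<\Lambda$. Choose an integer $T$ and $\delta\in(0,1)$ with
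$$\frac{\phi(T)-3}{T(1+3\delta)^2}>\alpha.\tag{6}$$
Put $b=\lceil(1+3\delta)B\rceil$ and $w=(1+2\delta)/(1+3\delta)$.

Divide time into $\lceil n/B^4\rceil$ *frames* whose lengths differ by at most one. Each length $m$ satisfies $m\le B^4+1$ and $m/B^3\to\infty$. Let $\Delta_i$ be the increment of $H$ over frame $i$. Let $L_i$ be one plus the expected number of checks in that frame, or $e^B$ for a trellis. The average of the $L_i$ is at most $1+B^4e^B$.

Lemma 2 gives $\Pr(\Delta_i\le-y)\le L_ie^{-y}$, so the negative part satisfies $\mathbb E\Delta_i^-\le1+\ln L_i$. By concavity of the logarithm,
$$\sum_i\mathbb E\Delta_i^-=O\big(B\lceil n/B^4\rceil\big)=o(n/B^2).\tag{7}$$

All but a fraction $O(1/B)$ of the frames have $L_i\le B^5e^B$. Fix such a frame, and put $v=\alpha m/B^2$. We claim that $\Pr(\Delta_i\le v)\to0$, uniformly over these frames.

By Lemma 2, the probability that $H$ drops by $(1+\delta)B$ between some two times of the frame is at most $(m+1)^2B^5e^{-\delta B}=o(1)$. Suppose that there is no such drop and that $\Delta_i\le v$. Then the running maximum of $H$, taken from the start of the frame, rises by at most $v+2B$ in total.

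The frame contains $\mu=\lfloor m/(Tb^2)\rfloor$ consecutive *windows* of length $Tb^2$. In a window where the running maximum rises by at most $\delta B$, we have
$$\operatorname{osc}H\le(1+2\delta)B\le wb.$$
So at most $\kappa=\lceil(v+2B)/(\delta B)\rceil=o(\mu)$ windows have $\operatorname{osc}H>wb$.

Under $P^{\mathbf X}$, the increments of $-H$ in window $j$ are those of $S+f_j$, where $f_j$ is deterministic and depends on $s$. Let $\zeta_j=\min\{-\ln p_{f_j}(w),K\}$, computed from the source letters of window $j$, with $K$ from Lemma 1(a). The $\zeta_j$ are independent, lie in $[0,K]$, and have means at least $\phi(T)-1$. Call $\mathbf x$ *typical* if $\sum_j\zeta_j\ge\mu(\phi(T)-2)$. By Chebyshev's inequality, this has probability $1-o(1)$.

For typical $\mathbf x$, let $\mathcal A_{\mathbf x}$ consist of the label sequences for which at most $\kappa$ windows have $\operatorname{osc}H>wb$. For other $\mathbf x$, let it be empty. Windows are independent under $P^{\mathbf x}$, so for large $B$,
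$$P^{\mathbf x}(\mathcal A_{\mathbf x})\le\binom\mu\kappa e^{K\kappa-\mu(\phi(T)-2)}\le e^{-\mu(\phi(T)-3)}.$$
By Lemma 2 and (6), there is a constant $c>0$ such that
$$\Pr(\Delta_i\le v)\le o(1)+B^5e^{B-cm/B^2}=o(1).$$
This proves the claim.

Sum the inequality $(v-\Delta_i)^+\le v\,\mathbb I_{\{\Delta_i\le v\}}+\Delta_i^-$ over all frames. The claim and (7) give $\mathbb E(\alpha n/B^2-\Delta)^+=o(n/B^2)$. Let $\alpha\uparrow\Lambda$. ∎

For achievability, we need to keep the information density in a strip even when the source is somewhat unusual. The next lemma bounds the cost of doing so.

**Lemma 3.** *Fix $T$ and $\delta\in(0,1)$, and let*
$$\chi=\sup_{|\gamma|\le2/b}\ -\ln P^{\mathbf X}\Big(\max_{t\le Tb^2}|S_t-\gamma t|\le\delta b\Big).$$
*For every $r$ there is a constant $C$ such that $\Pr(\chi>y)\le Cy^{-r}$ for all large $b$ and all $1\le y\le\sqrt b$.*

*Proof.* Let $\theta_0\le\theta\le b^{1/4}$, where $\theta_0$ is a large constant. Cover the time range by long pieces of length $\lceil b^2/\theta\rceil$, and separately by short pieces of length $h=\lceil b^2/\theta^2\rceil$. Consider two conditions on the source.

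* On each long piece, $A$ stays within $\delta b/4$ of its initial value.
* On each short piece, the increments of $N$ have average conditional variance in $[\sigma^2/2,2\sigma^2]$, and average conditional third absolute moment at most twice its mean.

A centered i.i.d. sum of $j$ terms with all moments finite has $2r$-th moment $O(j^r)$. With Doob's inequality and a union bound, the two conditions therefore fail with probability $O(\theta^{1-r}+\theta^2h^{-r})$, for every integer $r\ge1$. Since $h\ge\theta^6$, it suffices to show that the conditions imply $\chi=O(\theta^2)$.

Let $\tilde A$ interpolate $A$ linearly between the ends of the long pieces. Then $|A-\tilde A|\le\delta b/2$. The target $g(t)=\gamma t-\tilde A_t$ has slope at most $(2+\theta/4)/b\le\theta/(2b)$ in absolute value. So it moves by at most $\sqrt h$ on a short piece.

By the Berry–Esseen and Kolmogorov inequalities, there are constants $c_1,C_1>0$ with the following property. On each short piece, and for either direction, with probability at least $c_1$ the walk $N$ ends at least $\sqrt h$ away in that direction while staying within $C_1\sqrt h$ of its initial value.

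On each short piece, require this event in the direction opposite to the current error $N-g$. By induction, the error is at most $(C_1+1)\sqrt h$ in absolute value at the ends of the pieces. At all times it is then at most $2(C_1+1)\sqrt h\le\delta b/2$, provided $\theta_0$ is large. Thus $|S_t-\gamma t|\le\delta b$ throughout, with probability at least $c_1^{T\theta^2+1}$. ∎

**Lemma 4.** *Fix $T$ and $\delta\in(0,1/10)$, and put $\ell=(T+2)b^2$. Let*
$$E_z=\Big\{\max_{t\le\ell}|z+S_t|\le(\tfrac12+3\delta)b,\quad|z+S_\ell|\le\delta b\Big\},\qquad \xi=\sup_{|z|\le3\delta b}-\ln P^{\mathbf X}(E_z).$$
*Then $\Pr(\xi>\sqrt b)=O(b^{-r})$ for every $r$, and*
$$\limsup_{b\to\infty}\mathbb E\min\{\xi,\sqrt b\}\le\phi(T)+C_\delta,$$
*where $C_\delta$ does not depend on $T$.*

*Proof.* Split the time range into parts of lengths $b^2$, $Tb^2$ and $b^2$. Suppose the middle part has oscillation at most $(1+\delta)b$. Then it stays in $[-(\frac12+\delta)b,(\frac12+\delta)b]$ when started from a suitable multiple of $\delta b$ in that interval. There are at most $2/\delta$ such multiples. So one of them, $z'$, chosen as a function of the source, works with probability at least $(\delta/2)\,p_0(1+\delta)$.

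In the first part, follow the line from $z$ to $z'$ within $\delta b$. In the middle part, require the event just described, which keeps the walk within $(\frac12+2\delta)b$ of zero. In the last part, follow the line back to zero within $\delta b$. Together these events imply $E_z$, and so
$$\xi\le\chi'+\chi''+\ln(2/\delta)-\ln p_0(1+\delta),$$
where $\chi'$ and $\chi''$ are the variables of Lemma 3 with $T=1$.

Following the zero line shows that $-\ln p_0(1+\delta)$ also obeys the tail bound of Lemma 3. This proves the first assertion. It also shows that
$$\mathbb E\min\{-\ln p_0(1+\delta),\sqrt b\}\le\mathbb E\min\{-\ln p_0(1+\delta),K\}+O(1/K).$$
Apply Lemma 1(b) and let $K\to\infty$. The means of $\chi'$ and $\chi''$, truncated at $\sqrt b$, are bounded independently of $T$. ∎

**Theorem 3 (Achievability).** *Let $B\to\infty$ with $B=o(n^{1/3})$, and let $(k\ln2)/n=R+o(1/B)$. Use the regular structure. Take either a random tree code with the M-algorithm and limit $L=ne^B$, or a random trellis code with $e^B$ states and the Viterbi algorithm. Then*
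$$\mathbb E\,\big|B^2\Delta/n-\Lambda\big|\to0.$$

*Proof.* By Theorem 2, it suffices to show that $\limsup B^2\,\mathbb E\Delta/n\le\Lambda$. We analyze an auxiliary pruning rule and then compare the two algorithms with it.

Fix $T$ and $\delta$ as in Lemma 4, and put
$$b=\lfloor B/(1+20\delta)\rfloor,\qquad \rho=(\tfrac12+5\delta)b\le B/2-5\delta b.$$
By the hypothesis on $k$, for large $n$,
$$|\bar s(u,t)-R(t-u)|\le\delta b\qquad\text{whenever }0\le t-u\le\ell.\tag{8}$$

*Frames.* Divide time into frames. Each frame starts from a single node, selected in the preceding frame. It consists of an *opening* of $O(B)$ steps, followed by $b^2$ windows of length $\ell$. For a tree, the opening ends as soon as the starting node has at least $e^{B/2}$ descendants at one time; their number is $M_0=\Theta(e^{B/2})$. For a trellis, it ends as soon as $\nu$ new message bits have arrived.

To complete the last frame, extend the source and the regular code beyond time $n$ with independent dummy variables. The rule itself stops at time $n$.

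*Admissible paths.* Fix a frame, and measure time from the end of its opening. The windows are $(t_j,t_j+\ell]$, and their total length is $m=b^2\ell=\Theta(B^4)$. Let $\xi_j$ be the variable of Lemma 4 for window $j$. Condition on the source and on the labels of earlier frames, and suppose that all $\xi_j\le\sqrt b$. For large $b$, this is at most $\delta b$.

For a label sequence $\mathbf y$, define recursively
$$G_t=\sum_{i=1}^t\imath(X_i,y_i)-\bar s(0,t)+\sum_{j:\,t_j<t}\ln\frac1{\pi_j},\qquad z_j=G_{t_j},\qquad \pi_j=P^{\mathbf X}(E_{z_j}),$$
where $E_{z_j}$ refers to the letters of window $j$. Call $y_{1:t}$ *admissible* if it meets all the constraints of the events $E_{z_j}$ that fall due by time $t$. By (8) and induction on $j$, an admissible sequence satisfies
$$|z_j|\le3\delta b,\qquad 0\le\ln(1/\pi_j)\le\xi_j,\qquad |G_t|\le\rho.\tag{9}$$
Define
$$F(\mathbf y)=\mathbb I_{\{y_{1:m}\text{ admissible}\}}\prod_{t=1}^me^{\imath(X_t,y_t)}\prod_j\frac1{\pi_j}.$$
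This is a probability density with respect to $Q^m$. It describes test channel outputs conditioned, one window at a time, on the events $E_{z_j}$.

*An admissible path exists.* Let $\bar F$ be the average of $F$ over all paths through the frame, so that $\mathbb E\bar F=1$. Suppose two paths share labels exactly on a set $\mathcal S\subseteq(0,m]$, whose maximal intervals are $(u_i,v_i]$. We claim that their values $F,F'$ satisfy
$$\mathbb E[FF']\le\sup_{y_{\mathcal S}}\mathbb E[F\mid y_{\mathcal S}]\le\prod_i\exp\big(\bar s(u_i,v_i)+\rho_i+\delta b\big),\tag{10}$$
where $\rho_i=\rho$ if $u_i=0$, and $\rho_i=2\rho$ otherwise.

The first inequality holds because $F$ and $F'$ are conditionally i.i.d. given $y_{\mathcal S}$, and $\mathbb EF=1$. For the second, collect the factors $e^\imath$ at times in $(u_i,v_i]$, together with the factors $1/\pi_j$ of the windows that meet this interval. At most one of these windows starts before $u_i$. On an admissible sequence, the product of the collected factors is therefore at most
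$$\exp\big(\bar s(u_i,v_i)+G_{v_i}-G_{u_i}+\delta b\big),$$
and (9) applies. Counting a window more than once only enlarges the bound, because $1/\pi_j\ge1$. What remains are the factors $e^\imath$ outside $\mathcal S$, and the normalized indicators $\mathbb I_{E_{z_j}}/\pi_j$ of the windows disjoint from $\mathcal S$. Integrating these backward in time gives at most one. This proves (10).

Now choose the two paths independently and uniformly. In a tree, $\mathcal S$ is empty or equals some $(0,v]$, and the latter has probability at most $M_0^{-1}e^{-\bar s(0,v)}$. Hence
$$\mathbb E\bar F^2\le1+mM_0^{-1}e^{\rho+\delta b}=1+O(me^{-4\delta b}).$$

In a trellis, sharing $(u_i,v_i]$ forces agreement on the message bits with indices in $(s(u_i)-\nu,\,s(v_i)]$. All these bits arrive within the frame. The ranges for distinct maximal intervals are disjoint, since a disagreeing bit lies between them. So a given $\mathcal S$ has probability at most $\prod_ie^{-B-\bar s(u_i,v_i)}$. There are at most $m^{2r}$ sets with $r$ maximal intervals, and therefore
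$$\mathbb E\bar F^2\le\sum_{r\ge0}\big(m^2e^{2\rho+\delta b-B}\big)^r=1+O(m^2e^{-9\delta b}).$$

In both cases, Chebyshev's inequality shows that an admissible path through the frame exists, except with probability $e^{-\Omega(b)}$.

*Few tree nodes are admissible.* Integrating one window at a time gives
$$\mathbb E_Q\big[\mathbb I_{\{y_{1:t}\text{ admissible}\}}\,e^{G_t+\bar s(0,t)}\big]\le e^{\delta b},$$
since a completed window contributes one and an unfinished window at most $1/\pi_j$. By (9), the expected number of admissible nodes at time $t$ is at most
$$M_0e^{\rho+\delta b}=O(e^{B-4\delta b}).$$
As $M=\Theta(e^B)$, this number stays below $M$ throughout the frame, except with probability $e^{-\Omega(b)}$.

*The pruning rule.* Keep all nodes during the opening, and the admissible nodes afterwards. Also keep a reserve path whose new message bits are all zero. Declare failure if some $\xi_j>\sqrt b$, if no admissible node remains, or, in a tree, if their number reaches $M$. After a failure, keep and select only the reserve path. Otherwise select the lexicographically first admissible node at the end of the frame, or at time $n$ if that comes earlier. If time $n$ falls in the opening, select the reserve path.

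By Lemma 4 and the estimates above, failure has probability $O(b^{-r})$ for every $r$. The increment of $H$ over the frame has three possible contributions.

* The selected path is independent of the labels in the opening. So the opening contributes $O(B)$ in expectation.
* On the reserve path, the increment has $L^2$ norm $O(m)$. By the Cauchy–Schwarz inequality, failure contributes $o(1)$ in expectation.
* Without failure, the increment over the windows is $-G_t+\sum_j\ln(1/\pi_j)$. By (9), this is at most $\rho+\sum_j\min\{\xi_j,\sqrt b\}$, with the sum over the windows that have begun.

At most $n/\ell+1$ windows and $n/m+1$ frames begin before time $n$. By Lemma 4,
$$\mathbb E\Delta\le\Big(\frac n\ell+1\Big)\big(\phi(T)+C_\delta+o(1)\big)+O\Big(\frac n{B^3}+B\Big).$$
Since $B^3=o(n)$, the pruning rule satisfies
$$\limsup\frac{B^2\,\mathbb E\Delta}n\le(1+20\delta)^2\,\frac{\phi(T)+C_\delta}{T+2}.\tag{11}$$

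*Comparison.* By (3), for a given source sequence, smaller distortion means smaller $\Delta$. The Viterbi algorithm minimizes distortion, so it satisfies (11).

On a tree, the pruning rule keeps at most $M$ nodes, and its choice at time $t$ uses no later labels. Condition on the source, including the dummy letters, and run the rule and the M-algorithm on two trees. At each step, sort both lists by accumulated distortion, and give the children of the two $i$-th nodes the same fresh labels. Each tree still has the correct law. By induction, the list of the M-algorithm is at least as long as that of the rule, and its $i$-th entry has no larger distortion. So the M-algorithm also satisfies (11).

Neither algorithm depends on $T$ or $\delta$. Let $T\to\infty$ and then $\delta\to0$. ∎

We can now translate the unused rate into distortion.

**Theorem 4 (Optimal mean distortion).** *Let $k=\lfloor nR/\ln2\rfloor$, and let $B\to\infty$ with $B=o(n^{1/3})$. For random tree codes, the infimum of $\mathbb E\frac1n\sum_td(X_t,Y_t)$ over all tree structures and all searches with limit $ne^B$ is*
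$$D+\frac{\Lambda+o(1)}{\lambda B^2}.$$
*The same holds for random trellis codes with $e^B$ states, over all structures and encoders. The regular structure attains this expansion, with the M-algorithm and the Viterbi algorithm respectively.*

*Proof.* By (3), the mean distortion is $D+(\mathbb E\Delta+O(1))/(\lambda n)$. Theorem 2 applies to every sequence of structures and encoders, and gives the lower bound. Theorem 3 gives the upper bound. ∎

Thus, for sufficiently long blocks, coming within $\varepsilon$ of $D$ with a random tree code takes
$$\exp\Big((1+o(1))\sqrt{\Lambda/(\lambda\varepsilon)}\Big)$$
checks per letter as $\varepsilon\to0$. This extends Gallager's growth law beyond symmetric sources and identifies its best constant.

For the last result, let $k^*(n,\epsilon,L)$ be the least $k$ for which some tree structure and some search with limit $L$ give
$$\Pr\Big(\frac1n\sum_td(X_t,Y_t)>D\Big)\le\epsilon$$
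on the random tree code.

**Theorem 5 (Normal approximation with a computational limit).** *Fix $\epsilon\in(0,1)$, and let $B=\ln(L/n)\to\infty$ at any speed. Then*
$$k^*(n,\epsilon,L)\ln2=nR+\sqrt{nV}\,\Phi^{-1}(1-\epsilon)+\frac{\Lambda n}{B^2}+o\Big(\sqrt n+\frac n{B^2}\Big).$$
*In particular, the first two terms are accurate to $o(\sqrt n)$ if and only if $n^{-1/4}\ln L\to\infty$.*

*Proof.* Let $a_n$ be the sum of the three main terms, let $\omega_n=\sqrt n+n/B^2$, and fix $\eta>0$. By (3), the distortion exceeds $D$ exactly when $J+\Delta>k\ln2$. The central limit theorem shows that
$$\lim_{n\to\infty}\Pr\Big(J>nR+\sqrt{nV}\,\Phi^{-1}(1-\epsilon)\pm\tfrac\eta2\sqrt n\Big)\tag{12}$$
is below $\epsilon$ for the plus sign and above $\epsilon$ for the minus sign. This also holds when $V=0$. By passing to subsequences, it suffices to treat two cases.

Suppose $B\le n^{0.3}$. The choice $k=\lceil(a_n+\eta\omega_n)/\ln2\rceil$ satisfies the hypothesis of Theorem 3. Hence $\Delta\le\Lambda n/B^2+\eta\omega_n/2$ with probability tending to one. By (12), the excess probability is eventually below $\epsilon$.

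Conversely, take any sequence of structures and searches with $k\ln2\le a_n-\eta\omega_n$. Theorem 2 gives $\Delta\ge\Lambda n/B^2-\eta\omega_n/2$ with probability tending to one. By (12), the excess probability is eventually above $\epsilon$.

Suppose instead $B>n^{0.3}$, so that $n/B^2=o(\sqrt n)$. For achievability, lower the limit to $\lfloor ne^{n^{0.3}}\rfloor$ and use the first case. For the converse, the change of measure in Lemma 2, applied to the root alone, gives $\Pr(\Delta\le-y)\le e^{-y}$ for every encoder. Taking $y=n^{1/4}$, we conclude from (12) as before.

The last assertion follows because $\Lambda>0$. ∎

## IV. Numerical Evaluation

This section evaluates the formulas; it does not report simulations.

For the binary symmetric source with Hamming distortion,
$$\lambda=\ln\frac{1-D}D,\qquad \tau=0,\qquad \sigma^2=D(1-D)\lambda^2.$$
The optimal mean distortion in Theorem 4 is therefore
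$$D+(1+o(1))\,\frac{\pi^2D(1-D)}{2B^2}\ln\frac{1-D}D.$$

For the unit Gaussian source with squared error,
$$\lambda=\frac1{2D},\qquad \sigma^2=\frac{1-D^2}2,\qquad \tau^2=\frac{(1-D)^2}2,\qquad V=\frac12.$$
The optimal mean distortion is $D\big(1+(2\Lambda+o(1))/B^2\big)$, and Theorem 1 gives
$$\frac{\pi^2}2(1-D)<\Lambda\le\pi^2\,\frac{1-D}{1+D}.$$

**Table I.** The constant $\Lambda$, or the bounds of Theorem 1 on it.

| Source | Rate (bits) | $D$ | $\sigma^2$ | $\tau^2$ | $\Lambda$ |
|---|---|---|---|---|---|
| Binary symmetric | ≈ 0.5 | 0.11 | 0.428 | 0 | 2.11 |
| Gaussian | 0.5 | 1/2 | 0.375 | 0.125 | 2.46 to 3.29 |
| Gaussian | 1 | 1/4 | 0.469 | 0.281 | 3.70 to 5.93 |
| Gaussian | 2 | 1/16 | 0.498 | 0.439 | 4.62 to 8.71 |

The cost of limited computation is not governed by the source dispersion: the binary symmetric source has $V=0$ and $\Lambda>0$. Nor can it be found by inserting the total variance $U$ into the symmetric formula. By Theorem 1, that understates the cost whenever $\tau>0$.

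## V. Conclusion

We found the leading-order optimum of random tree and trellis source codes under a computational limit, for memoryless sources satisfying the assumption of Section II. Regular branching with the M-algorithm or the Viterbi algorithm attains it. Irregular branching, advance knowledge of the source, backtracking and out-of-order checks cannot improve the constant.

The labels were independent and drawn from $Q$ throughout. Whether dependence between labels along a path can lower the constant remains open. We also have no closed form for $\Lambda$ when $\tau>0$, and no explicit bound on the lower-order terms. Such a bound would be needed to use (2) at a given blocklength.
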